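# VC-dimensions of random function classes of arbitrary size

Claude

*Autonomous unpublished manuscript*

Ycart and Ratsaby determined, for fixed $d$, how many random binary functions on $[n]$ are needed to shatter one set of size $d$, or all of them. We answer both questions for every $d\le n$ and every cardinality of the class. In the uniform model, the two probabilities are what they would be if the $\binom nd$ shattering events were independent, up to an error that is polynomially small in $n$, uniformly in all parameters. It follows that the VC-dimension and the testing-dimension are always concentrated on two values. We compute the thresholds and the limit laws around them, and find the exact range in which $2^d$ random functions suffice. In the binomial model the laws become convolutions of a Gumbel and a Gaussian distribution. The results hold over any fixed alphabet.

**Keywords:** Random functions, Vapnik-Chervonenkis dimension, covering arrays, Poisson approximation

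## 1 Introduction

Fix an integer $q\ge2$ and let $[n]=\{1,\dots,n\}$. A *class* is a set of functions from $[n]$ to an alphabet of $q$ letters, the usual case being $q=2$. A class $F$ *shatters* $\mathbf x\subset[n]$ if each of the $q^{|\mathbf x|}$ patterns on $\mathbf x$ is the restriction of a member of $F$. Three dimensions measure shattering:

- the *VC-dimension* $\mathrm{VC}(F)$ is the largest $d$ such that some $d$-set is shattered;
- the *initial-dimension* $\mathrm{ID}(F)$ is the largest $d$ such that $[d]$ is shattered;
- the *testing-dimension* $\mathrm{TD}(F)$ is the largest $d$ such that every $d$-set is shattered.

For $q=2$, the inequality $\mathrm{VC}(F)\ge d$ requires $|F|\ge2^d$, and it is guaranteed when $|F|>\sum_{i<d}\binom ni$ (Sauer (1972)).

Ycart and Ratsaby (2008) asked where a random binary class lies between these bounds. They used the *uniform model* $P^*_{n,k}$, in which all classes of cardinality $k$ are equally likely, and the *binomial model* $P_{n,p}$, in which functions are included independently with probability $p$. For fixed $d$, they proved that $k=2^d$ gives $\mathrm{VC}\ge d$ with high probability. They also obtained the limiting probability that $\mathrm{TD}\ge d$ when $k=\alpha_d\log n+c+o(1)$, where $\alpha_d=-d/\log(1-2^{-d})$.

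Classes with $\mathrm{TD}\ge d$ are also called covering arrays of strength $d$. For fixed strength, Godbole et al. (1996) studied Poisson approximation in random $q$-ary arrays, and Godbole et al. (2013) located the threshold within $O(\log\log n)$. At the other extreme, when $d$ is close to $n$, the testing-dimension is governed by the subcubes contained in a random subset of the cube, a classical subject (Weber (1983); Janson et al. (2023)). The VC-dimension has also been studied for random graphs (Anthony et al. (1995)), random uniform hypergraphs (Ycart and Ratsaby (2007)) and random Cayley graphs (Rodgers and Sahay (2025)). We know of no earlier limit law for the VC-dimension of a uniform or binomial class when $d$ grows, and of none for the testing-dimension that covers all $d$.

Our main result places no restriction on $d$ or $k$.

**Theorem 1** *Let $\sigma=P^*_{n,k}(\mathrm{ID}\ge d)$. Uniformly in $1\le d\le n$ and $1\le k\le q^n$,*

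$$P^*_{n,k}(\mathrm{VC}<d)=(1-\sigma)^{\binom nd}+O\!\left(\frac{(\log n)^{4q-1}}{n}\right),\tag{1}$$

$$P^*_{n,k}(\mathrm{TD}\ge d)=\sigma^{\binom nd}+O(n^{-1/4}).\tag{2}$$

Here is the resulting picture, with $m=q^d$, $L=\log\binom nd$, and $k=o(q^n)$ for simplicity. The minimal cardinality $k=m$ gives $\mathrm{VC}\ge d$ with high probability exactly when $L-m+\frac12\log m\to\infty$. For $q=2$, this range ends at $d=\log_2\log n+\log_2\log_2\log n+o(1)$. When $m/L$ tends to a constant larger than 1, the threshold is a larger multiple of $m$ and the transition takes boundedly many steps. When $m/L\to\infty$, the threshold is asymptotic to $m\log(m/L)$, with a Gumbel window of width $m/L$. All $d$-sets become shattered later, at a cardinality of order $m(L+\log m)$, in a window of order $m$. In the binomial model, the fluctuation of $|F|$ adds a Gaussian term to both laws.

Two difficulties arise that are absent for fixed $d$. At the threshold for the VC-dimension, shattering a given set is a large deviation, of probability about $e^{-L}$, and correlations between such events must be controlled. Moreover, for $d\gg\sqrt n$ almost all pairs of $d$-sets intersect, so the dependence is no longer local.

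Section 2 relates the probability models and states the Poisson approximations that we use. Section 3 treats the initial-dimension and pairs of shattered sets. Sections 4 and 5 prove (1) and (2) respectively, together with the limit laws.

## 2 Events and probability models

We take $n$ large, and implied constants depend only on $q$ unless a hypothesis on a sequence $d=d_n$ is in force. Theorem 1 is trivial for $d=n$, so we assume $1\le d<n$. Put

$$N=q^n,\quad m=q^d,\quad M=\binom nd,\quad \ell=\log n,\quad L=\log M,\quad D=\log(Mm).$$

Then $M\ge n$, $L\le d\ell$ and $D=O(n)$. We call $d$ *small* if $d\le\ell^2$ and *large* otherwise. For large $d$, the number $m$ exceeds every fixed power of $n$. In limit statements we may assume, by passing to subsequences, that $d$ is always small or always large.

### 2.1 Shattering events

We keep the notation of Ycart and Ratsaby (2008). For a $d$-set $\mathbf x$ and a pattern $\eta$ on it, $C_{\mathbf x,\eta}$ is the event that some member of the class restricts to $\eta$. Set

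$$S_{\mathbf x}=\bigcap_\eta C_{\mathbf x,\eta},\qquad E_d=\bigcup_{\mathbf x}S_{\mathbf x}=\{\mathrm{VC}\ge d\},\qquad A_d=\bigcap_{\mathbf x}S_{\mathbf x}=\{\mathrm{TD}\ge d\}.$$

Bars denote complements. Thus $\sigma=P^*_{n,k}(S_{\mathbf x})$, and we write $\pi=P^*_{n,k}(\overline C_{\mathbf x,\eta})$. The proportion of $d$-sets that meet $\mathbf x$ in at least $h$ points is at most

$$\binom dh(d/n)^h\le(d^2/n)^h.\tag{3}$$

Sampling without replacement is *negatively associated* (Joag-Dev and Proschan (1983)). We use this as follows. Suppose that some events are all increasing or all decreasing, and that they depend on the intersections of the class with pairwise disjoint sets of functions. Then, under $P^*_{n,k}$, the probability that they all occur is at most the product of their probabilities.

### 2.2 Coupling the models

Let $f_1,f_2,\dots$ be independent uniform functions, arriving at the times $\tau_1<\tau_2<\cdots$ of an independent Poisson process of rate 1.

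- The first $k$ distinct functions form a class with law $P^*_{n,k}$.
- The functions that have arrived by time $t$ form a class with law $P_{n,p}$, where $p=1-e^{-t/N}$. We also write this law as $\mathbb P_\lambda$, where $\lambda=t/m$.
- The functions $f_1,\dots,f_k$ are the columns of an $n\times k$ matrix with independent uniform entries. We write $Q_k$ for this model.

Accordingly, we attach to $k$ or to $p$ the parameters

$$t=-N\log(1-k/N)\quad\text{or}\quad t=-N\log(1-p),\qquad\lambda=t/m,$$

with the value $\infty$ allowed. In the uniform model $0\le t-k\le t^2/N$, and

$$\pi\le(1-k/N)^{N/m}=e^{-\lambda}=\mathbb P_\lambda(\overline C_{\mathbf x,\eta}).$$

Call the parameters *saturated* if $\lambda>D+\ell$. A given pattern is then absent with probability $O(1/(nMm))$, so $A_d$ fails with probability $O(1/n)$. For small $d$ this also holds under $Q_k$, because saturation gives $k\ge m(D+\ell)-1$.

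**Lemma 1** *Suppose that $k$ is not saturated. Let $\varepsilon=1/(nMm)$ and $\lambda_\pm=\max(\lambda\pm n^{-2},0)$.*

*(i) If $d$ is small, then $t-k\le\varepsilon$, and $|P^*_{n,k}(B)-Q_k(B)|\le\varepsilon$ for every event $B$.*

*(ii) If $d$ is large and $B$ is increasing, then $\mathbb P_{\lambda_-}(B)-\varepsilon\le P^*_{n,k}(B)\le\mathbb P_{\lambda_+}(B)+\varepsilon$.*

**Proof:** (i) The functions $f_1,\dots,f_k$ are distinct except with probability at most $k^2/N\le t^2/N$. Moreover $nMmt^2=e^{O(\ell^3)}\le N$.

(ii) Let $b=q^{n-d}\ge2$. The cardinality $K_\lambda$ of the class at time $\lambda m$ is binomial, with mean $\kappa(\lambda)=N(1-e^{-\lambda/b})=k$ and variance at most $\lambda\kappa'(\lambda)$. Since $nM\le n^{n-d+1}\le n^b$,

$$\kappa'(\lambda)=me^{-\lambda/b}\ge m(nMm)^{-1/b}\ge\sqrt m/n.$$

For $K_{\lambda_-}\le k\le K_{\lambda_+}$ to fail, one of these two variables must deviate from its mean by at least $n^{-2}\kappa'(\lambda)/2$. Their variances are $O(n\kappa'(\lambda))$. By Bernstein's inequality, the failure probability is at most $2\exp(-c\sqrt m/n^6)\le\varepsilon$, for a constant $c>0$. Outside this event the three classes are nested. □

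From now on, $G$ and $Z$ are independent, $\mathbb P(G\le y)=\exp(-e^{-y})$, and $Z$ is standard normal.

**Lemma 2** *Let $B$ be $E_d$ or $A_d$, and let $V$ be the least $k$ with $\{f_1,\dots,f_k\}\in B$. Let $c=c_n\to\infty$ and $u=u_n=o(c)$. Suppose either that $(V-c)/u$ converges in law to $G$, or that $u/\sqrt c$ and $(V-c)/\sqrt c$ both tend to 0 in probability. Then, uniformly in $p$,*

$$P_{n,p}(B)=\mathbb P(c+uG+\sqrt c\,Z\le t)+o(1).$$

**Proof:** We have $P_{n,p}(B)=\mathbb P(\tau_V\le t)$. Given $V$, the time $\tau_V$ is a sum of $V$ independent standard exponential variables. Since $V/c\to1$ in probability, $(\tau_V-V)/\sqrt c$ is asymptotically standard normal and asymptotically independent of $V$.

Pass to a subsequence on which $u/(|u|+\sqrt c)$ converges. After division by $|u|+\sqrt c$, the variables $\tau_V-c$ and $uG+\sqrt cZ$ have the same limit law. This law is continuous, so the distribution functions converge uniformly. □

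### 2.3 Poisson approximation

**Lemma 3** *Let $(B_i)_{i\in\Gamma}$ be events of common probability $\rho>0$, and let $w=|\Gamma|\rho$. Assume one of the following.*

*(a) Each $i$ has a neighbourhood $\Gamma_i\ni i$ such that $B_i$ is independent of the family $(B_j)_{j\notin\Gamma_i}$, and*

$$|\Gamma_i|+\sum_{j\in\Gamma_i\setminus\{i\}}\rho^{-2}\,\mathbb P(B_i\cap B_j)\le R|\Gamma|.$$

*(b) The events are all increasing, or all decreasing, in a finite family of independent bits, and for each $i$,*

$$\sum_{j\ne i}\big(\rho^{-2}\,\mathbb P(B_i\cap B_j)-1\big)\le R|\Gamma|.$$

*Then the probability that no $B_i$ occurs differs from $e^{-w}$ by at most $\min(w,\ell)^2(R+1/|\Gamma|)+1/n$.*

**Proof:** In case (a), Theorem 1 of Arratia et al. (1989) bounds the difference by

$$\sum_i|\Gamma_i|\rho^2+\sum_i\sum_{j\in\Gamma_i\setminus\{i\}}\mathbb P(B_i\cap B_j).$$

In case (b) the indicators are positively related, and Corollary 2.C.4 of Barbour et al. (1992) bounds it by

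$$|\Gamma|\rho^2+\sum_{i\ne j}\big(\mathbb P(B_i\cap B_j)-\rho^2\big).$$

Both bounds are at most $w^2(R+1/|\Gamma|)$, which settles the case $w\le\ell$.

If $w>\ell$, intersect each $B_i$ with its own independent event of probability $\ell/w$. The hypothesis is preserved with the same $R$, and the new mean is $\ell$. The probability that no original event occurs is therefore at most $e^{-\ell}+\ell^2(R+1/|\Gamma|)$. Also $e^{-w}\le1/n$. □

## 3 Asymptotics for the initial-dimension

Let $s_m(k)$ be the probability that $k$ independent uniform balls leave none of $m$ boxes empty. Then

$$Q_k(S_{\mathbf x})=s_m(k),\qquad\mathbb P_\lambda(S_{\mathbf x})=(1-e^{-\lambda})^m.$$

The second formula is Lemma 4 of Ycart and Ratsaby (2008) when $q=2$.

For any $J$, the sequence $s_J(\cdot)$ is the distribution function of a sum of independent geometric variables. It is thus a convolution of log-concave sequences, hence log-concave. Consequently, among integer vectors with a given sum, the product $\prod_i s_J(k_i)$ is largest at the *balanced* ones, whose entries differ by at most 1.

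For $a>1$, define $r=r(a)>0$ and $I(a)$ by

$$a=\frac r{1-e^{-r}},\qquad I(a)=a-r+(a-1)\log(1-e^{-r}),$$

and extend $I$ continuously by $I(1)=1$. Differentiation gives $I'(a)=\log(1-e^{-r})$. Since $a-r=ae^{-r}=r/(e^r-1)\in(0,1)$, we have $e^{-r}=e^{-a}(1+O(ae^{-a}))$. It follows that

$$-I'(a)\ge e^{-a},\qquad e^{-a}\le I(a)\le1,\qquad I(a)=e^{-a}+O(ae^{-2a}).\tag{4}$$

Part (ii) of the next lemma is a form of a classical estimate of Good (1961). We prove it with the uniformity that we need.

**Lemma 4** *Let $k\ge m\ge1$ be integers and $a=k/m$.*

*(i) $e^{-mI(a)}\le s_m(k)\le e\sqrt k\,e^{-mI(a)}$.*

*(ii) If $m\to\infty$ and $\liminf a>1$, then $s_m(k)\sim e^{-mI(a)}/\sqrt{1+r-a}$.*

**Proof:** For $a=1$ we have $s_m(m)=m!/m^m$, and (i) follows from Stirling's bounds. For $a>1$, let $\Sigma$ be a sum of $m$ independent Poisson variables of parameter $r$, each conditioned to be positive. Each has mean $a$ and variance $a(1+r-a)$. Then

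$$s_m(k)=\frac{k!}{m^k}[z^k](e^z-1)^m=\frac{k!\,e^k}{k^k}\,e^{-mI(a)}\,\mathbb P(\Sigma=k),$$

which gives the upper bound in (i).

In the setting of (ii), each summand has variance of order $a$ and third absolute central moment $O(a^{3/2})$. So $\Sigma$ is asymptotically normal by Lyapunov's theorem. For log-concave distributions on the integers with variance tending to infinity, asymptotic normality implies the local limit theorem (Bender (1973), Lemma 2). The law of $\Sigma$ is log-concave, so $\mathbb P(\Sigma=k)\sim(2\pi k(1+r-a))^{-1/2}$, where $\pi$ here is the usual constant. Stirling's formula gives (ii).

Finally, split $jm$ boxes into $j$ groups of $m$ and condition on the number of balls in each group. The maximality of balanced vectors gives $s_{jm}(jk)\le s_m(k)^j$. Take $j$-th roots, let $j\to\infty$ and apply (ii). This proves the lower bound in (i). □

We now consider two $d$-sets $\mathbf x\ne\mathbf y$ with $|\mathbf x\cap\mathbf y|=h$. Under $Q_k$, let $U_h$ be the conditional probability of $S_{[d]}$ given the first $h$ rows. The rows are independent and identically distributed, so

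$$Q_k(S_{\mathbf x}\cap S_{\mathbf y})=\mathbb E\,U_h^2.\tag{5}$$

As $(U_h)$ is a martingale, this is nondecreasing in $h$. Averaging over a Poisson number of columns shows that $\mathbb P_\lambda(S_{\mathbf x}\cap S_{\mathbf y})$ is also nondecreasing in $h$.

**Lemma 5** *For $\mathbf x\ne\mathbf y$,*

$$\mathbb P_\lambda(S_{\mathbf x}\cap S_{\mathbf y})\le\exp\big(-2me^{-\lambda}+2qme^{-3\lambda/2}\big).$$

**Proof:** We may take $h=d-1$. For each of the $m/q$ patterns on $\mathbf x\cap\mathbf y$, classify the arrivals with that pattern by their values at the two remaining points. This gives $m/q$ independent $q\times q$ tables, whose entries are independent Poisson variables of mean $\lambda/q$. Both sets are shattered exactly when no table has a zero row or column.

Each of the $2q$ lines of a table vanishes with probability $e^{-\lambda}$. Two lines together contain at least $2q-1\ge3q/2$ cells. By Bonferroni's inequality, a table has no zero line with probability at most $1-2qe^{-\lambda}+2q^2e^{-3\lambda/2}$. Raising this to the power $m/q$ proves the lemma. □

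In the matrix model we need three bounds. The first is useful for small overlaps, the second for large $a$, and the third in the remaining case.

**Lemma 6** *Let $k=am\ge m$, $\mu=mI(a)$, $1\le h<d$ and $H=q^h$. Put*

$$g(h)=\log\frac{Q_k(S_{\mathbf x}\cap S_{\mathbf y})}{s_m(k)^2}.$$

*There is a constant $C_0$ such that:*

*(i) $g(h)\le\log\binom{k+H-1}{H-1}\le H\log(6k/H)$;*

*(ii) $g(h)\le\log2+C_0e^{-a/2}\mu$;*

*(iii) $g(h)\le(1-2^{-qa}/q)\,\mu$.*

**Proof:** Write $s=s_m(k)=\mathbb EU_h$. Lemma 4 gives $s\ge e^{-\mu}$, and (5) gives $e^{g(h)}\le(\max U_h)/s$. If $k_1,\dots,k_H$ count the columns with each pattern on the first $h$ rows, then $U_h=\prod_i s_{m/H}(k_i)$.

(i) A balanced vector maximizes $U_h$. It is also a most likely value of the symmetric multinomial vector $(k_i)$, which has $\binom{k+H-1}{H-1}$ possible values. Hence $s\ge(\max U_h)/\binom{k+H-1}{H-1}$. Since $H\le k$, the binomial coefficient is at most $(2ek/H)^H$.

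(ii) A Poisson variable with integer mean $k$ is at least $k$ with probability at least $1/2$. Thus $Q_k(S_{\mathbf x}\cap S_{\mathbf y})\le2\,\mathbb P_a(S_{\mathbf x}\cap S_{\mathbf y})$. By Lemma 5 and (4),

$$g(h)\le\log2+2m\big(I(a)-e^{-a}\big)+2qme^{-3a/2}\le\log2+C_0me^{-3a/2}.$$

Now use $me^{-a}\le\mu$.

(iii) We may take $h=d-1$. We have $s_q(j)\le1-(1-1/q)^j\le\exp(-2^{-j})$, and the $m/q$ counts $k_i$ have average $qa$. Convexity gives $U_{d-1}\le\exp(-(m/q)2^{-qa})$. Hence $g(h)\le\mu-(m/q)2^{-qa}$, and $m\ge\mu$. □

## 4 Asymptotics for the VC-dimension

We shall use the elementary inequality

$$0\le e^{-w}-\max(1-w/M,0)^M\le1/M\qquad(w\ge0).\tag{6}$$

Since $M\ge n$, it shows that the next proposition implies (1).

**Proposition 1** *Uniformly in $d<n$ and $k$,*

$$P^*_{n,k}(\overline E_d)=e^{-M\sigma}+O(\ell^{4q-1}/n).$$

*The following hold with the same error. For small $d$, both $P^*_{n,k}(\overline E_d)$ and $Q_k(\overline E_d)$ equal $\exp(-Ms_m(k))$. For large $d$, both $P^*_{n,k}(\overline E_d)$ and $\mathbb P_\lambda(\overline E_d)$ equal*

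$$\Psi(\lambda)=\exp\big(-M(1-e^{-\lambda})^m\big).$$

**Proof:** For saturated parameters all these quantities are $O(1/n)$, so we exclude that case.

*Small $d$.* Put $s=s_m(k)$. By Lemma 1(i), it suffices to compare $Q_k(\overline E_d)$ with $e^{-Ms}$. If $Ms<1/n$, both are $1-O(1/n)$. Assume therefore that $Ms\ge1/n$, so that $k\ge m$, and use the notation of Lemma 6.

If $a\ge\log m$, then $\mu=O(1)$ by (4). Otherwise $\log k=O(d)$, and the upper bound of Lemma 4(i) gives $\mu\le L+\ell+O(d)$. In either case,

$$\mu\le(d+1)\ell+O(d).\tag{7}$$

Apply Lemma 3(a) to the events $S_{\mathbf x}$, with intersecting sets as neighbours. By (3) we may take

$$R=\frac{d^2}n+\sum_{h=1}^{d-1}\Big(\frac{d^2}n\Big)^he^{g(h)}.$$

We must show that $R=O(\ell^{4q-3}/n)$.

Since $e^{-a}\le\mu/m$, Lemma 6(ii) gives $g(h)\le\log2+C_0(\mu^3/m)^{1/2}$. This is bounded if $a\ge\log m$. It is also bounded if $m\ge\ell^4$, because (7) then gives $\mu^3/m=O(d^3m^{-1/4})$. In both cases $R=O(\ell^4/n)$.

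There remains the case $m<\ell^4$ and $k<m\log m$, in which $d=O(\log\ell)$. By Lemma 6(i), the term $h=1$ is at most

$$d^2(k+1)^{q-1}/n=O(\ell^{4q-3}/n).$$

The same lemma gives $g(h)=O(\sqrt\ell\log\ell)$ when $q^h\le\sqrt\ell$. The terms of this kind with $h\ge2$ therefore total at most $n^{-2+o(1)}$.

Now let $q^h>\sqrt\ell$. Then $h>d/8$, and both $h$ and $d$ tend to infinity with $n$. By (7), $\mu\le(1+o(1))d\ell$. Choose constants $a_0>1$ and then $J_0$ such that

$$C_0e^{-a_0/2}\le\frac1{16},\qquad\frac{e^{a_0}\log(6a_0J)}J\le\frac1{16}\quad\text{for all }J\ge J_0.$$

With $J=q^{d-h}$, there are three possibilities.

- If $a\ge a_0$, Lemma 6(ii) gives $g(h)\le\log2+\mu/16\le(\frac12+o(1))h\ell$.
- If $a<a_0$ and $J\ge J_0$, then $m\le e^{a_0}\mu$. Lemma 6(i) gives $g(h)\le(m/J)\log(6aJ)\le\mu/16\le(\frac12+o(1))h\ell$.
- If $a<a_0$ and $J<J_0$, then $h=d-O(1)$. Lemma 6(iii) gives $g(h)\le(1-2^{-qa_0}/q+o(1))h\ell$.

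Each of these terms of $R$ is thus at most $n^{-ch}$ for a constant $c>0$. As $h\to\infty$, their sum is $O(n^{-2})$. This completes the case of small $d$.

*Large $d$.* First work under $\mathbb P_\lambda$, and put $s=(1-e^{-\lambda})^m$ and $y=me^{-\lambda}$. As before, we may assume that $Ms\ge1/n$. Then $y\le L+\ell\le2n$ and $\log s\ge-me^{-\lambda}-me^{-2\lambda}$. For all $\mathbf x\ne\mathbf y$, Lemma 5 gives

$$s^{-2}\,\mathbb P_\lambda(S_{\mathbf x}\cap S_{\mathbf y})\le\exp\big((2q+2)me^{-3\lambda/2}\big)=1+O(n^{3/2}m^{-1/2}).$$

By Lemma 3(b), $\mathbb P_\lambda(\overline E_d)=\Psi(\lambda)+O(\ell^2/n)$ for every $\lambda\ge0$.

Next apply Lemma 1(ii) to $E_d$ and to $S_{\mathbf x}$. Both $P^*_{n,k}(\overline E_d)$ and $e^{-M\sigma}$ lie within $O(\ell^2/n)$ of the interval $[\Psi(\lambda_+),\Psi(\lambda_-)]$. It is now enough to check that $|\Psi'|=O(n)$ everywhere. We have

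$$|\Psi'(\lambda)|=Ms\,e^{-Ms}\,\frac y{1-y/m}.$$

This is $O(n)$ if $y\le4n$. If $y>4n$, it is at most $My(1-y/m)^{m-1}\le2^nye^{-y/2}\le1$. □

**Corollary 1** *For every $k$ there is an integer $v$ such that $P^*_{n,k}(\mathrm{VC}\in\{v-1,v\})=1-O(\ell^{4q-1}/n)$.*

**Proof:** Write $\sigma_d$ for $\sigma$, and let $v\in[n]$ be the least integer with $\binom nv\sigma_v<\ell$. Proposition 1 gives $\mathrm{VC}\ge v-1$ with the required probability, which suffices if $v=n$. If $v=1$, then $k<q$, since otherwise $\sigma_1\ge q!/q^q$. In that case $\mathrm{VC}=0$.

Let $2\le v<n$. If $[v+1]$ is shattered, then $[v]$ is shattered by each of the $q$ subclasses defined by the value at $v+1$. Negative association gives $\sigma_{v+1}\le\sigma_v^2$. Hence

$$P^*_{n,k}(E_{v+1})\le\ell^2\binom n{v+1}\Big/\binom nv^2=O(\ell^2/n).\qquad\square$$

To locate the transition, set $a_*=1$ if $m\le L$, and otherwise define $a_*>1$ by

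$$I(a_*)=L/m.$$

In the second case, put $r_*=r(a_*)$ and $\gamma=-I'(a_*)$.

**Proposition 2** *Let $d=d_n<n$.*

*(i) $P^*_{n,m}(E_d)\to1$ if and only if $L-m+\frac12\log m\to+\infty$.*

*(ii) If $d\to\infty$ and $m=O(L)$, there is a constant $C$ such that $P^*_{n,k}(E_d)$ tends to 0 for $k\le ma_*-Cd$, and to 1 for $k\ge ma_*+Cd$.*

*(iii) If $\liminf m/L>1$, then uniformly in $k$,*

$$P^*_{n,k}(E_d)=1-\exp\left(-\frac{e^{\gamma(t-ma_*)}}{\sqrt{1+r_*-a_*}}\right)+o(1).$$

**Remark 1** *If $m/L\to\infty$, then $a_*=\log(m/L)+o(1)$, $\gamma\sim L/m$ and $1+r_*-a_*\to1$. The probability of $E_d$ at $t=ma_*+(y+o(1))m/L$ then tends to $1-\exp(-e^y)$.*

**Proof:** We use Proposition 1 throughout.

(i) For small $d$, the condition is $Ms_m(m)\to\infty$, and $s_m(m)$ has order $\sqrt m\,e^{-m}$. For large $d$ both assertions fail, since $m\gg L$ and $k=m$ gives $\lambda\le2$, so that $\Psi(\lambda)\to1$.

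(ii) Here $d$ is small and $a_*$ is bounded. By (4), $-I'\ge c>0$ on $(1,a_*+1]$. For $k=\lceil ma_*+Cd\rceil$ we have $mI(k/m)\le L-cCd$, so Lemma 4(i) gives $Ms_m(k)\to\infty$.

For $k=\lfloor ma_*-Cd\rfloor$, either $k<m$ and $E_d$ is impossible, or $a_*>1$ and $mI(k/m)\ge L+cCd$. In the latter case $Ms_m(k)\le e\sqrt k\,e^{-cCd}$, which tends to 0 if $C$ is large enough. Monotonicity in $k$ gives the claim.

(iii) Now $a_*$ is bounded away from 1, so $\gamma$, $e^{-a_*}$ and $L/m$ have the same order. On any half-line bounded away from 1, the functions $r'$ and $I''/I'$ are bounded. Hence, for bounded $y$ and $a=a_*+y/(\gamma m)=a_*+O(1/L)$,

$$mI(a)=L-y+o(1),\qquad1+r(a)-a\sim1+r_*-a_*.$$

For small $d$, take $a=k/m$. Lemma 4(ii) gives $Ms_m(k)\sim e^y/\sqrt{1+r_*-a_*}$, and $\gamma(t-k)=o(1)$ by Lemma 1(i).

For large $d$, take $a=\lambda$. Then (4) gives

$$-m\log(1-e^{-\lambda})=mI(\lambda)+O(\lambda L^2/m)=L-y+o(1),$$

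while $1+r_*-a_*\to1$.

This proves the formula for bounded $y$. It extends to all $y$ by the monotonicity of $s_m$ and $\Psi$. For small $d$ we use here that consecutive values of $k$ change $y$ by $\gamma=O(1)$. □

For fixed $d$, the binomial model is described by Proposition 1 of Ycart and Ratsaby (2008). For growing $d$ we obtain the following.

**Proposition 3** *If $d=d_n<n$ tends to infinity, then uniformly in $p$,*

$$P_{n,p}(E_d)=\mathbb P\Big(ma_*-\frac mL\,G+\sqrt{ma_*}\,Z\le t\Big)+o(1).$$

**Remark 2** *The Gaussian term dominates when $m\ll L^2\log L$, and the Gumbel term dominates when $m\gg L^2\log L$.*

**Proof:** For small $d$, the proof of Proposition 2 also applies to $Q_k$, with $k$ in place of $t$. Use Lemma 2 with $c=ma_*$ and $u=-m/L$. Along subsequences where $m/L\to\infty$, its first alternative holds by Remark 1. Along subsequences where $m/L$ is bounded, its second alternative holds by Proposition 2(ii), since $d=o(\sqrt m)$.

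For large $d$, Proposition 1 gives $P_{n,p}(E_d)=1-\Psi(t/m)+o(1)$. By the proof of Proposition 2(iii), this equals $\mathbb P(ma_*-(m/L)G\le t)+o(1)$. The Gaussian term is negligible because $\sqrt{ma_*}=o(m/L)$. □

## 5 Asymptotics for the testing-dimension

In this section we count absent patterns, that is, pairs $(\mathbf x,\eta)$ for which $\overline C_{\mathbf x,\eta}$ occurs. Put $\beta=-\log(1-1/m)$.

**Proposition 4** *Uniformly in $d<n$ and $k$,*

$$P^*_{n,k}(A_d)=e^{-Mm\pi}+O(n^{-1/4})=\exp\big(-e^{D-\beta t}\big)+O(n^{-1/4}).$$

**Remark 3** *The union bound and negative association give $1-m\pi\le\sigma\le(1-\pi)^m$. By (6), $|\sigma^M-e^{-Mm\pi}|\le1/M$. Thus Proposition 4 implies (2) and completes the proof of Theorem 1. For $q=2$ and fixed $d$, it gives Proposition 3 of Ycart and Ratsaby (2008) with a rate of convergence.*

For small $d$, the proof is a uniform version of their computation for pairs of patterns. For large $d$ it uses positive dependence, in the spirit of the work of Godbole and Janson (1996) on covering designs.

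**Proof:** For saturated $k$, all three quantities are $1-O(1/n)$. Assume that $k$ is not saturated.

*Small $d$.* Under $Q_k$, each of the $Mm$ events $\overline C_{\mathbf x,\eta}$ has probability $\rho=e^{-\beta k}$. Put $w=Mm\rho$. Two distinct patterns on the same set are both absent with probability $(1-2/m)^k\le\rho^2$. If $|\mathbf x\cap\mathbf y|=h$ with $1\le h<d$, then

$$Q_k(\overline C_{\mathbf x,\eta}\cap\overline C_{\mathbf y,\zeta})\le\Big(1-\frac2m+\frac{q^h}{m^2}\Big)^k=\rho^{2-\theta_h},$$

where the equality defines $\theta_h\ge0$.

Bernoulli's inequality gives $\theta_h\le q^{h-d}$. Since $q^h/h$ is nondecreasing on the positive integers,

$$\frac{d\theta_h}h\le\frac d{q(d-1)}.$$

This is at most $2/3$ unless $q=2$ and $d\le3$. In the exceptional cases $(d,h)=(2,1),(3,1),(3,2)$, direct evaluation gives $d\theta_h/h=0.732\ldots$, $0.453\ldots$ and $0.667\ldots$. So $d\theta_h\le0.74\,h$ in all cases. Since $Mm\le(qn)^d/d!\le e^qn^d$, we obtain

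$$\rho^{-\theta_h}\le e^qn^{0.74h}w^{-\theta_h}.$$

Declare two patterns to be neighbours when their sets intersect. By (3), Lemma 3(a) applies with

$$R=\frac{d^2}n+\frac1M+e^q\sum_{h=1}^{d-1}(d^2n^{-0.26})^h\,w^{-\theta_h}.$$

As $\min(w,\ell)^2w^{-\theta_h}\le\ell^2$, we get, for every $k$,

$$Q_k(A_d)=\exp\big(-e^{D-\beta k}\big)+O(\ell^6n^{-0.26}).\tag{8}$$

Lemma 1(i) lets us replace $Q_k$ by $P^*_{n,k}$, and either $\rho$ by $\pi$ or $k$ by $t$, at a cost $O(1/n)$.

*Large $d$.* We first show that, for every $\lambda\ge0$,

$$\mathbb P_\lambda(A_d)=\exp\big(-e^{D-\lambda}\big)+O(\ell^2/n).\tag{9}$$

We may assume that $\lambda\le D+\ell$. Fix $(\mathbf x,\eta)$. For $j\ge1$ there are $\nu_j=\binom dj\binom{n-d}j$ sets $\mathbf y$ with $|\mathbf y\setminus\mathbf x|=j$. Each carries $q^j$ patterns $\zeta$ that agree with $\eta$ on $\mathbf x\cap\mathbf y$, and for these

$$\mathbb P_\lambda(\overline C_{\mathbf x,\eta}\cap\overline C_{\mathbf y,\zeta})=\exp(-2\lambda+\lambda q^{-j}).$$

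Two patterns that disagree somewhere are realized by disjoint sets of functions, so their absences are independent. Lemma 3(b) therefore applies with

$$R=e^{-D}\sum_{j\ge1}\nu_jq^j\big(e^{\lambda q^{-j}}-1\big).$$

The terms with $q^j\ge\lambda$ contribute at most $2\lambda e^{-D}\sum_j\nu_j\le2\lambda/m$. In the other terms, $j=O(\log D)$ and $\nu_jq^j\le(qn^2)^j$. They contribute at most

$$\exp\big(-D+\lambda/2+O(\ell\log D)\big)\le e^{-D/3},$$

because $D\ge\ell^2\log2$. Hence $R=O(1/n)$, which proves (9).

The main term of (9) is 1-Lipschitz in $\lambda$. Applying Lemma 1(ii) to $A_d$ and to $C_{\mathbf x,\eta}$ shows that $P^*_{n,k}(A_d)$ and $e^{-Mm\pi}$ are both within $O(\ell^2/n)$ of it. Finally, $0\le\beta t-\lambda\le\lambda/m=O(1/n)$. □

**Corollary 2** *For every $k$, there are two consecutive integers such that $\mathrm{TD}$ equals one of them with $P^*_{n,k}$-probability $1-O(n^{-1/4})$.*

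**Proof:** We may assume that $k<N$, so that $\mathrm{TD}<n$. Write $\pi_d$ for $\pi$, and put $w_d=\binom ndq^d\pi_d$. Let $v$ be the least $d\in[n-1]$ with $w_d\ge\ell$, or $v=n$ if there is none. By Proposition 4, $\mathrm{TD}\le v-1$ with the required probability. This suffices if $v\le2$.

Otherwise put $d=v-2$. Negative association gives $\pi_d\le\pi_{d+1}^2$, so

$$P^*_{n,k}(\overline A_d)\le w_d\le w_{d+1}^2\,\frac{d+1}{q^{d+2}(n-d)\binom n{d+1}}\le\frac{\ell^2}n.\qquad\square$$

**Proposition 5** *For any sequence $d=d_n<n$, uniformly in $p$,*

$$P_{n,p}(A_d)=\mathbb P\big(D+G+\sqrt{\beta D}\,Z\le\beta t\big)+o(1).$$

**Remark 4** *The law is Gaussian when $m\ll D$ and Gumbel when $m\gg D$. For $q=2$ and fixed $d$, the threshold is $p2^n\sim\alpha_d\log n$. This confirms the expectation of Ycart and Ratsaby (2008, Section 5) that $P_{n,p}(A_d)\to0$ when $p2^n\ll d2^d\log n$. The sharp constant $\alpha_d$ is, however, strictly smaller than the first-moment value $d2^d$. This special case can also be deduced from their Proposition 3 by conditioning on $|F|$.*

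**Proof:** For small $d$, apply Lemma 2 with $c=D/\beta$ and $u=1/\beta$. By (8), its first alternative holds along subsequences where $d\to\infty$. Along subsequences where $d$ is bounded, $u$ is bounded and $V-c$ is tight, so its second alternative holds.

For large $d$, use (9). There $\lambda$ may be replaced by $\beta t$, as in the proof of Proposition 4, and the Gaussian term is negligible because $\beta D\to0$. □
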